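# Bounded Memory and the Complexity of Optimal Information Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wilson's (2014) model, a decision maker summarizes i.i.d. signals about a binary state with an $M$-state automaton, and picks one of two actions at a geometrically distributed time. Wilson nearly solves the model as the termination chance vanishes. I show that, unless P = NP, it has no efficient solution at any fixed termination chance. Fix that chance and a prior at which the actions are not tied, and take as input $M$ and a signal distribution with $O(M)$ realizations. A memory that loses $O(1/M^2)$ relative to a Bayesian can always be found in polynomial time. Beating this guarantee by more than a factor of order $\log^4 M$ is NP-hard, even when some $M$-state memory loses at most $2^{-M}$. Under the Exponential Time Hypothesis, finding an $\varepsilon$-optimal memory takes worst-case time $\exp(\varepsilon^{-1/2+o(1)})$, up to polynomial factors.

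## 1 Introduction

This paper asks how far the solution of Wilson's (2014) bounded memory model can be extended. Her decision maker (DM) wants to match one of two actions to one of two states of the world. He sees i.i.d. signals until a random termination date, and retains only which of $M$ memory states he occupies. Wilson shows that every optimal protocol is a team equilibrium among his successive selves, who sort posterior beliefs into intervals. For a given signal and memory size, she nearly pins down the optimum once the termination chance $\eta$ is small enough.

Two extensions suggest themselves. One is to find the optimum at a given $\eta$. The other is to strengthen team equilibrium into a sufficient condition for optimality. Both look plausible, since beliefs lie on a line, and optimal partitions of a line can often be found by dynamic programming.

Under standard complexity assumptions, neither can be done efficiently. Call the payoff shortfall from an unconstrained Bayesian the *regret*. As a benchmark, Proposition 1 computes a protocol with regret $O(1/(\eta M^2))$ for any signal distribution.

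My main result, Proposition 2, shows that this guarantee is nearly the best that an efficient method can offer. Fix $\eta$ and a prior at which the actions are not tied. It is NP-hard to distinguish signal distributions for which the least regret is at most $2^{-M}$ from those for which it is at least $c/(M^2\log^4M)$. So a DM may have enough memory to act almost exactly like a Bayesian, and yet be unable to find out how. The hard distributions have full support and at most $2M$ realizations, and the lower bound covers randomized protocols.

The difficulty comes from ties. A signal can sometimes be merged at no cost with either a slightly weaker or a slightly stronger one. Each such choice is harmless alone, but two of them can combine to reverse a decision. Section 4 gives an example. I then arrange such choices so that they encode a satisfiability problem, at only a polylogarithmic cost in size.

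Two consequences follow. Proposition 3 determines the time needed for accuracy $\varepsilon$, up to logarithms in the exponent, under the Exponential Time Hypothesis. Corollary 3 rules out any efficiently checkable characterization of near-optimal protocols, unless NP = coNP.

The closest earlier lower bound is due to Vlassis, Littman, and Barber (2012). They show that optimizing a randomized controller for a partially observed Markov decision process is NP-hard. Their instances have growing numbers of hidden states and actions, and they leave approximation open. Here there are two actions and two hidden states, the state never changes, and the approximation threshold is located up to logarithmic factors.

## 2 The Model of a Memory Designer

The state of the world is $\theta\in\{H,L\}$, with prior chance $p_0\in(0,1)$ on $H$. Action 0 pays zero. Action 1 pays $1$ in state $H$ and $-1$ in state $L$. Wilson's general payoffs reduce to these by rescaling, with her prior bias $\beta$ equal to $p_0/(1-p_0)$.

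Each period the process ends with chance $\eta\in(0,1)$, and the DM acts. Otherwise he sees a signal $s\in\{1,\dots,S\}$, drawn with chance $\mu_s^\theta>0$. A *protocol* $(g,\sigma,d)$ consists of an initial distribution $g$ on $M$ memory states, a stochastic matrix $\sigma^s$ for each signal, and an action $d_i\in\{0,1\}$ for each memory state. After the history $h=(s_1,\dots,s_l)$, it takes action 1 with chance
$$A(h)=g\,\sigma^{s_1}\cdots\sigma^{s_l}d .$$

A *rule* is any function $A$ from histories to $[0,1]$. Let $\Pi^*(M)$ be the highest expected payoff of a protocol, and $\Pi^B$ that of a rule. A protocol with payoff $\Pi$ has regret $R=\Pi^B-\Pi$. The least regret is $R^*(M)=\Pi^B-\Pi^*(M)$.

A *problem* lists $\eta$, $p_0$ and the $\mu_s^\theta$ as rationals in binary, and lists $M$ in unary. Polynomial time therefore suffices to write down a protocol. It also suffices to evaluate a rational one. For the terminal distribution $f^\theta$ of the memory state solves the linear system
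$$f^\theta=\eta g+(1-\eta)f^\theta\sum_s\mu_s^\theta\sigma^s, \tag{1}$$
and $\Pi=\sum_i d_i\,[p_0f_i^H-(1-p_0)f_i^L]$.

## 3 Preliminary Analysis and a General Guarantee

Let $\mu^\theta(h)$ be the product of the signal chances along $h$. Define the *stake* at $h$ as
$$\Delta(h)=\eta(1-\eta)^{|h|}\,[p_0\mu^H(h)-(1-p_0)\mu^L(h)].$$
A rule earns $\sum_h\Delta(h)A(h)$. A *mistake* is action 0 at a positive stake, or action 1 at a negative stake. Neither action is a mistake at a zero stake. Hence
$$R=\sum_h|\Delta(h)|\,\Pr(\text{mistake at }h). \tag{2}$$

**Lemma 1 (Perturbed Signals)** *If $\mu^H$ and $\mu^L$ each move by at most $\delta$ in total variation, then the payoff of every rule moves by at most $\delta/\eta$, and the regret of every protocol by at most $2\delta/\eta$.*

*Proof:* Couple the old and new signals period by period. The expected number of signals is below $1/\eta$, so the terminal histories differ with chance at most $\delta/\eta$. In each true state, the payoff has range one. The bound for rules carries over to $\Pi^B$, and so gives the bound for regret. ∎

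**Proposition 1 (A General Guarantee)** *There is an absolute constant $C$ such that, for every problem, a protocol with regret at most $C/(\eta M^2)$ can be computed in time polynomial in $1/\eta$ and the length of the problem.*

The proof in §A.1 approximates a planar convex set by a polygon with $M$ vertices. Each vertex becomes a memory state. The error is $O(1/M^2)$ per period, and accumulates over about $1/\eta$ periods.

## 4 An Analytical Example

Measure log likelihood ratios in units that make them integers, and call them *sizes*. Suppose that a Bayesian prefers action 1 exactly when the total size exceeds $T$. Consider three signals of sizes $x-1,x,x+1$, and two partners of sizes $T-x$ and $T-x+2$. The table gives the total less $T$.

| first signal | last signal $T-x$ | last signal $T-x+2$ |
|---|---|---|
| $x-1$ | $-1$ | $1$ |
| $x$ | $0$ | $2$ |
| $x+1$ | $1$ | $3$ |

STEP 1: A TIE LEAVES A CHOICE. A DM who makes no mistakes must remember $x-1$ and $x+1$ differently. But he may pool $x$ with either one, and so round it down or up. He has the same choice when $x$ comes last.

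STEP 2: TWO CHOICES CAN CONFLICT. Add a second such group centered at $x'$, and a link signal $y=T-x-x'$. Suppose that he rounds a first signal $x$ up and a last signal $x'$ down. He then treats $(x+1,y,x')$ like $(x,y,x'-1)$. Their totals are $T+1$ and $T-1$, so he errs at one of them. Rounding both in the same direction avoids this. If the link $y$ is replaced by the two links $y-1$ and $y+1$, he must instead round in opposite directions.

STEP 3: MEMORY RESOLVES CONFLICTS. With extra memory states, he can leave a group unrounded. With many groups and links, he should spend these states on a smallest set of groups whose removal makes the other requirements consistent. This is a hard graph problem.

## 5 Optimal Protocols with a Fixed Termination Chance

A *formula* below is a Boolean formula in conjunctive normal form with three literals per clause. Deciding whether one is satisfiable is NP-complete.

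**Proposition 2 (The Guarantee Is Nearly Unimprovable)** *Fix rationals $\eta\in(0,1)$ and $p_0\ne1/2$. There are a constant $c>0$ and a polynomial-time map from formulas with $m$ clauses, $m$ large, to problems with this $\eta$ and $p_0$, such that $m\le M\le m(\log m)^{O(1)}$, $S\le2M$, and:*

*(a) if the formula is satisfiable, some deterministic protocol has regret at most $2^{-M}$;*

*(b) if it is not, every protocol has regret at least $\gamma(M)\equiv c/(M^2\log^4M)$.*

*The map also returns a rational within $2^{-M}$ of $\Pi^B$.*

The hardness does not depend on long numbers or on nearly revealing signals.

**Corollary 1 (Small Numbers and Weak Signals)** *Fix $\rho\ge3$, and replace $2^{-M}$ by $M^{-\rho}$ throughout Proposition 2. Then the signal chances can have a common denominator polynomial in $M$. If also the map may choose the prior, and $\log^4M$ is replaced by $\log^5M$, then every likelihood ratio can lie in $[1/2,2]$. The constant $c$ may depend on $\rho$.*

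I now give the construction and the three lemmas behind these results.

A *signed graph* $G$ is a simple bipartite graph, with $n$ vertices and at least one edge, whose edges carry signs $\pm1$. An assignment $z$ of signs to the vertices *satisfies* the edge $jk$ if $z_jz_k$ is the sign of that edge. Let $D(G)$ be the least number of vertices that must be deleted so that some assignment satisfies all remaining edges.

Given distinct integers $a_j$, one per vertex, let $Q^+$ and $Q^-$ be the sets of sums $a_j+a_k$ over positive and negative edges. The integers form a *layout* if, for each sign and all vertices $j,k$, possibly equal,
$$a_j+a_k\in Q^\pm\iff jk\text{ is an edge of sign }\pm1 .$$

Fix a layout. Put $U=200\max_j|a_j|$, $T=20U$, $x_j=7U+8a_j$ and $\tilde x_j=T-x_j$. The *ordinary signals*, which I identify with their sizes, are:

| kind | sizes | grade |
|---|---|---|
| vertex signals of $j$ | $x_j-1,\ x_j,\ x_j+1$ | 7 |
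| partner signals of $j$ | $\tilde x_j,\ \tilde x_j+2$ | 13 |
| links | $6U-8q$ for $q\in Q^+$, and $6U-8q\pm1$ for $q\in Q^-$ | 6 |

All sizes are distinct, and each lies within a factor $1\pm1/60$ of $U$ times its grade. In particular, they lie in $(T/4,T)$. The *total* and *grade* of an ordinary history are the sums of its sizes and of its grades. The total is below $T$ if the grade is at most 19, and above $T$ if the grade is at least 21.

Next I assign probabilities. Assume $p_0<1/2$, and let $b=(1-p_0)/p_0>1$. Let $Y$ be the number of links. Give each link the weight $w_x=1/(2Y)$, and each other ordinary signal the weight $w_x=1/(10n)$. The weights sum to one. Add one more signal, the *veto*. For an integer $t\ge1$, put
$$\mu_x^L=\kappa w_x,\qquad \mu_x^H=\kappa w_xb^{x/T},\qquad \mu^L_{\rm veto}=1-\kappa,\qquad \mu^H_{\rm veto}=(1-\kappa)b^{-t},$$
where
$$\kappa=\frac{1-b^{-t}}{\bar\xi-b^{-t}},\qquad \bar\xi=\sum_xw_xb^{x/T}\in(b^{1/4},b).$$
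Both distributions sum to one. Also $1>\kappa\ge(1-b^{-1})/(b-b^{-1})=p_0$.

An ordinary history with total $v$ has stake
$$\Delta(h)=\eta(1-\eta)^{|h|}(1-p_0)\,\mu^L(h)\,\big(b^{(v-T)/T}-1\big), \tag{3}$$
which has the sign of $v-T$. If $v\neq T$, the last factor is at least $1-b^{-1/T}\ge(1-1/b)/T$ in absolute value. So any nonzero stake on a history made of two vertex or partner signals and at most one link has absolute value at least
$$u\equiv\frac{\eta(1-\eta)^3p_0^3(1-2p_0)}{200\,n^2\,Y\,T}. \tag{4}$$

The next two lemmas show that nearly Bayesian behavior takes about $4n+2D(G)$ memory states.

**Lemma 2 (A Sufficient Memory)** *If $M\ge4n+2D(G)+2Y+7$, then some deterministic protocol has regret at most $(1-\eta)^t$.*

**Lemma 3 (The Cost of a Smaller Memory)** *For every $M$, $R^*(M)\ge\frac u6\,[4n+2D(G)-M]$.*

To reach the scale $1/M^2$, the product $YT$ in (4) must be nearly linear in $n$. So there cannot be a separate link for each edge: a few links must serve all edges at once. Routing the edges through a switching network achieves this.

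**Lemma 4 (Compact Layouts)** *There are a constant $\alpha>0$ and a polynomial-time map from formulas with $m$ clauses, $m$ large, to a signed graph $G$, a layout, and an integer $0\le K\le n$, such that*
$$m\le n\le m(\log m)^{O(1)},\qquad |Q^+|+|Q^-|=O(\log n),\qquad \max_j|a_j|=O(n\log^2n).$$
*If the formula is satisfiable, then $D(G)\le K$. Otherwise $D(G)\ge K+\alpha n/\log n$.*

Proposition 2 follows by taking $M=4n+2K+2Y+7$; see §A.5.

## 6 Implications for Solving the Model

In this section, $\eta$ and $p_0\ne1/2$ are fixed rationals, except in Proposition 3(a).

**Corollary 2 (No Efficient Solution)** *Unless P = NP, no polynomial-time algorithm returns a protocol with regret at most $\gamma(M)/2$ on all problems with $M$ large and $R^*(M)\le2^{-M}$. In particular, none always achieves regret within a polynomial factor of $R^*(M)$.*

*Proof:* Run such an algorithm, with its time bound, on the problem from Proposition 2. Evaluate the output by (1), and compare its payoff with the estimate of $\Pi^B$. A protocol with estimated regret below $3\gamma(M)/4$ is returned if and only if the formula is satisfiable. ∎

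Call a protocol *$\varepsilon$-optimal* if it earns at least $\Pi^*(M)-\varepsilon$, where $\varepsilon\in(0,1/2)$ is rational. I use the Exponential Time Hypothesis (ETH) through its consequence that satisfiability of formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane, 2001).

**Proposition 3 (The Cost of Accuracy)** *Up to factors polynomial in the input length:*

*(a) for every problem, an $\varepsilon$-optimal protocol can be found in time $\exp O\big((\eta\varepsilon)^{-1/2}\log(1/(\eta\varepsilon))\big)$;*

*(b) under ETH, there is a constant $c'$ such that no algorithm always finds one in time $\exp O\big(\varepsilon^{-1/2}/\log^{c'}(1/\varepsilon)\big)$.*

*Proof:* Part (a) is proved in §A.6. For (b), apply such an algorithm to the problem from Proposition 2, with $\gamma(M)/8\le\varepsilon\le\gamma(M)/4$. As in Corollary 2, its output decides satisfiability. Now $\varepsilon^{-1/2}=O(M\log^2M)\le m(\log m)^{c'-1}$ for a suitable $c'$, and $1/\varepsilon\ge m$. So the running time is $2^{O(m/\log m)}$, contrary to ETH. ∎

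Wilson's equilibrium conditions are easy to check, but do not imply optimality. One might hope to supplement them, perhaps with second-order conditions or multipliers. The next result covers any such supplement.

**Corollary 3 (No Verification Theorem)** *Unless NP = coNP, there is no polynomial-time test of a problem, an accuracy $\varepsilon$, a rational protocol and an auxiliary certificate with both of these properties:*

*(i) only $\varepsilon$-optimal protocols pass;*

*(ii) for every problem and $\varepsilon$, some protocol and certificate pass whose lengths are polynomial in $1/\varepsilon$ and the length of the problem.*

*Proof:* Take the problem and $\varepsilon$ from the last proof. If the formula is satisfiable, every passing protocol has regret at most $2^{-M}+\gamma(M)/4$. Otherwise, every protocol has regret at least $\gamma(M)$. So a passing protocol with estimated regret above $\gamma(M)/2$, together with its certificate, is a short proof of unsatisfiability. By (ii), every unsatisfiable formula has one. ∎

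## 7 Related Literature and Conclusion

A. COMPUTER SCIENCE. Besides Vlassis, Littman, and Barber (2012), hardness results for partially observed control include Lusena, Goldsmith, and Mundhenk (2001) and Bovy et al. (2026). For single-player games of imperfect recall, see Koller and Megiddo (1992) and Tewolde et al. (2023). Zou et al. (2026) prove hardness of memory design with an arbitrary payoff table. These results take a general process, game tree or payoff table as input. In Wilson's model, the only object available to encode an instance is a distribution of likelihood ratios. I know of no earlier hardness result for it.

The idea that unconstrained outputs make state minimization hard goes back to Pfleeger (1973). Here those outputs must arise as ties of an additive threshold rule. The reduction uses the probabilistically checkable proofs of Ben-Sasson and Sudan (2008) and Dinur (2007), the network of Beneš (1965), and a standard Sidon set.

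The two algorithms combine known tools, and serve to show that the lower bounds are nearly tight. Proposition 1 uses polygonal approximation as in Dudley (1974), self-generation as in Abreu, Pearce, and Stacchetti (1990), and lotteries over successor states as in Poupart and Boutilier (2003).

B. INFORMATION THEORY. Hellman and Cover (1970) found the least error of a finite automaton with an infinite sample. Berg, Ordentlich, and Shayevitz (2023) survey later work. For one observation about a binary state, Kurkoski and Yagi (2014) use the interval structure to find the quantizer maximizing mutual information in cubic time. Tsitsiklis and Athans (1985) prove hardness of decentralized detection using conditionally dependent observations. Proposition 2 obtains hardness with both an interval structure and conditionally i.i.d. observations.

C. ECONOMICS. Wilson's equilibrium notion adapts Piccione and Rubinstein (1997). Papadimitriou (1992) shows that best responses with a bounded number of states are hard to compute in repeated games. Chatterjee and Hu (2023) ask when a finite automaton can match a Bayesian in Wald's sequential problem. Proposition 2 shows that an approximate version of this question, with $M$ given, is NP-hard in Wilson's model.

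There is no conflict with Wilson's limit characterization. She fixes the signal and the memory size before lowering $\eta$, whereas I fix $\eta$ first. My bounds nearly match in $M$ and $\varepsilon$, but not in $\eta$. They also leave open the prior $p_0=1/2$, and signals with a fixed number of realizations.

## A Omitted Proofs

### A.1 The General Guarantee: Proof of Proposition 1

Let $\delta=300/M^2$. I prove the bound $6\delta/\eta$. Regret never exceeds one, so assume $\delta<1$. Distances between sets are Hausdorff distances in the maximum norm.

Let $Z\subset[0,1]^2$ be the compact convex set of pairs $(v^H,v^L)$ attainable by rules, where $v^\theta$ is the chance of action 1 in state $\theta$. For compact convex $P\subset[0,1]^2$, define
$$\Phi(P)=\Big\{\eta d\,(1,1)+(1-\eta)\sum_s(\mu_s^Hv_s^H,\ \mu_s^Lv_s^L):\ d\in[0,1],\ v_s\in P\Big\}.$$
Conditioning on the first period gives $\Phi(Z)=Z$. The map $\Phi$ is a contraction with modulus $1-\eta$.

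STEP 1: *A rational polygon $P$ within $\delta$ of $Z$ can be computed in the stated time.*

*Proof:* Start from the origin and apply $\Phi$ for $\lceil\eta^{-1}\ln(2/\delta)\rceil$ rounds. After each round, move the vertices to a grid of mesh $1/\lceil2/(\eta\delta)\rceil$ and take the convex hull. The initial error shrinks to at most $\delta/2$, and the rounding errors contribute at most $\delta/2$. Each round computes a planar Minkowski sum of $S$ polygons and a segment, which takes polynomial time. ∎

STEP 2: *At most $M$ vertices of $P$ can be chosen whose hull $P'$ is within $\delta$ of $P$.*

*Proof:* Give each edge a weight equal to its length, and each vertex a weight equal to its exterior angle. The total is at most $4+2\pi<11$. Place $\lfloor M/2\rfloor\ge M/3$ marks around the boundary at equal intervals of weight. Keep each marked vertex and both ends of each marked edge.

An arc between consecutive kept vertices is either a single edge, or has no mark on its edges or interior vertices. In the second case, its length $\ell$ and interior turning angle $\psi$ obey $\ell+\psi\le33/M$. The arc lies within $\ell\psi$ of its chord. For if $\psi\ge1/2$, each point is within $\ell/2$ of an end; and otherwise, each edge makes an angle of at most $\psi$ with the chord. Finally, $\ell\psi\le(33/M)^2/4\le\delta$. ∎

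STEP 3: COMPLETING THE PROOF. Both $P'$ and $\Phi(P')$ are within $2\delta$ of $Z$. So for each vertex $v_i$ of $P'$, linear programming finds $d_i\in[0,1]$ and lotteries $\sigma^s_{i\cdot}$ with
$$\Big|v_i^\theta-\eta d_i-(1-\eta)\sum_{s,j}\mu_s^\theta\sigma_{ij}^sv_j^\theta\Big|\le4\delta\qquad(\theta=H,L).$$
Under $(\sigma,d)$, the true chances of action 1 starting from each $i$ solve these equations without error. They are therefore within $4\delta/\eta$ of the $v_i^\theta$.

Start at the vertex maximizing $p_0v_i^H-(1-p_0)v_i^L$. This maximum is at least $\Pi^B-2\delta$, so regret is at most $6\delta/\eta$. The payoff is linear in $d$, so replacing $d$ by the best vector of zeros and ones cannot lower it. ∎

### A.2 A Sufficient Memory: Proof of Lemma 2

Choose a set $X$ of $D(G)$ vertices, and an assignment $z$ satisfying every edge that avoids $X$. For $j\notin X$, put $x_j$ and $x_j+z_j$ in one *cell*. Every other vertex signal is a cell by itself. There are $2n+|X|$ cells, ordered by size.

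A history of grade 20 consists of a vertex signal and a partner signal, or of two vertex signals and a link. Define its *perceived total* by replacing its first and last signals, whenever they are vertex signals, by the midpoints of their cells.

STEP 1: *At grade 20, taking action 1 exactly when the perceived total exceeds $T$ is never a mistake.*

*Proof:* The true total is an integer, and each replacement changes it by at most $1/2$. So a true total below $T$ is perceived as at most $T$. A true total above $T$ is perceived as at least $T$, with equality only if both ends lie in two-element cells. The middle signal is then a link $y=6U-8q+e$, with $|e|\le1$, and for some $j,k\notin X$,
$$0=x_j+\frac{z_j}2+y+x_k+\frac{z_k}2-T=8(a_j+a_k-q)+e+\frac{z_j+z_k}2 .$$
The last two terms sum to at most 2 in absolute value. Hence $a_j+a_k=q$ and $e=-(z_j+z_k)/2$. If $q\in Q^+$, then $jk$ is a positive edge and $e=0$, so $z_j\ne z_k$. If $q\in Q^-$, then $jk$ is a negative edge and $e=\pm1$, so $z_j=z_k$. Both contradict the choice of $z$. ∎

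STEP 2: *A deterministic protocol with $4n+2|X|+2Y+7$ states makes no mistake on ordinary histories, and takes action 0 on all others.*

*Proof:* Send every history containing a veto to one state, *no*. Classify the ordinary histories as follows.

| histories | what is remembered | states |
|---|---|---|
| grade 0 | nothing more | 1 |
| grade 6 | the link | $Y$ |
| grade 7 | the cell | $2n+\lvert X\rvert$ |
| grade 12 | nothing more | 1 |
| grade 13 | which vertex signals, if next, would give a perceived total above $T$ | $2n+\lvert X\rvert+1$ |
| grade 14 | which links, if next, would do so | $Y+1$ |
| grade 18 or 19, or grade 20 perceived as at most $T$ | *brink* | 1 |
| grade 20 perceived as above $T$, or any higher grade | *yes* | 1 |

No other grades occur. The counts at grades 13 and 14 hold because the remembered sets are upper intervals of the cells and of the links.

The current state and the next signal determine the next state. Indeed, the states of grades 6 and 7 retain the first signal as perceived, which together with the second signal determines the record at grades 13 and 14. Grade 20 is reached only from grades 13 and 14, where the record settles the outcome. From *brink* or *yes*, every ordinary signal leads to *yes*.

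Take action 1 only in *yes*. By (3) and Step 1, there is no mistake on an ordinary history. ∎

STEP 3: COMPLETING THE PROOF. Every likelihood ratio is below $b$, and that of the veto is $b^{-t}$. So a history of length at most $t$ containing a veto has a negative stake. All mistakes thus occur at lengths above $t$, where the absolute stakes sum to at most $(1-\eta)^t$. Now apply (2). ∎

### A.3 The Cost of a Smaller Memory: Proof of Lemma 3

Fix any $M$-state protocol, with regret $R$. Call the vertex and partner signals *end signals*. A *prefix* is an end signal, alone or followed by one link. A *test* is a prefix followed by an end signal.

STEP 1: REMOVING RANDOMIZATION. Make the following draws, all independently.

- For each end signal $x$, draw a state $i(x)$ from $g\sigma^x$.
- For each link $y$ and state $i$, draw a state $i^y$ from $\sigma^y_{i\cdot}$.
- For each state $i$ and end signal $x'$, put $x'$ in a set $W(i)$ with chance $(\sigma^{x'}d)_i$.

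Say that the prefix $x$ *leads to* $i(x)$, and that $(x,y)$ leads to $i(x)^y$. Answer a test with action 1 exactly when its last signal lies in $W(i)$, where $i$ is the state to which its prefix leads.

A test uses at most one draw of each kind, so it is answered with action 1 with chance $A(h)$. By (2) and (4), the expected number of mistaken tests is at most $R/u$. Fix a realization with $E\le R/u$ mistaken tests.

Call a prefix *clean* if no end signal completes it to a mistaken test. Let $E_1$ and $E_2$ count the unclean prefixes of lengths one and two. Then $E_1+E_2\le E$.

If a clean prefix with total $v$ leads to $i$, then $W(i)$ contains every end signal above $T-v$ and none below it. So $W(i)$ is an upper interval of the end signals. For any state $i$ such that $W(i)$ is a nonempty upper interval, call $\min W(i)$ the *cutoff* of $i$.

STEP 2: COUNTING STATES. Let $F_j$ be the set of states whose cutoff is a partner signal of $j$. Let $F_j'$ be the set whose cutoff is a vertex signal of $j$. These $2n$ *groups* are disjoint.

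Call a vertex clean if its five end signals are clean prefixes. For a clean vertex $j$, they lead to states with these cutoffs:

| prefix | $x_j-1$ | $x_j$ | $x_j+1$ | $\tilde x_j$ | $\tilde x_j+2$ |
|---|---|---|---|---|---|
| cutoff | $\tilde x_j+2$ | $\tilde x_j$ or $\tilde x_j+2$ | $\tilde x_j$ | $x_j$ or $x_j+1$ | $x_j-1$ |

So both groups of a clean vertex have at least two states. Call a group *tight* if its vertex is clean and it has exactly two states. If $n'\le E_1$ vertices are unclean, the number of groups that are not tight is at most
$$2n'+[M-4(n-n')]\le M-4n+6E_1. \tag{5}$$

STEP 3: READING OFF SIGNS. If $F_j$ is tight, it consists of $i(x_j-1)$ and $i(x_j+1)$. Hence $i(x_j)=i(x_j+z_j)$ for some $z_j\in\{-1,1\}$.

If $F_k'$ is tight, exactly one of $x_k$ and $x_k+1$ is the cutoff of no state. Put $z_k'=-1$ if that signal is $x_k$, and $z_k'=1$ otherwise. Then every $W(i)$ that is an upper interval contains both or neither of $x_k$ and $x_k+z_k'$.

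STEP 4: COUNTING CONFLICTS. Call an ordered pair $(j,k)$ a *conflict* if $jk$ is an edge, $F_j$ and $F_k'$ are tight, and $z_jz_k'$ is not the sign of $jk$. For a conflict, put
$$y=T-x_j-x_k-\frac{z_j+z_k'}2=6U-8(a_j+a_k)-\frac{z_j+z_k'}2 .$$
The last term is zero for a positive edge and $\pm1$ for a negative edge, so $y$ is a link.

The prefixes $(x_j,y)$ and $(x_j+z_j,y)$ lead to the same state. Suppose that both are clean. By Step 3, the four tests obtained by appending $x_k$ or $x_k+z_k'$ then get the same answer. But their totals are $T\pm\frac12\pm\frac12$, which include $T-1$ and $T+1$. One of these tests is mistaken, a contradiction.

So each conflict yields an unclean prefix of length two. That prefix determines $j$ and $a_j+a_k$, and hence $k$. There are thus at most $E_2$ conflicts.

STEP 5: COMPLETING THE PROOF. Let $V_1$ and $V_2$ be the sides of $G$. Delete each $j\in V_1$ with $F_j$ not tight, each $k\in V_2$ with $F_k'$ not tight, and the first vertex of each conflict in $V_1\times V_2$. The signs $z$ on $V_1$ and $z'$ on $V_2$ satisfy all remaining edges. So at least $D(G)$ vertices were deleted.

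Repeat with the sides exchanged, and add the two inequalities. Each conflict, and each group that is not tight, is counted once. By (5) and Step 4,
$$2D(G)\le M-4n+6E_1+E_2\le M-4n+6R/u. \qquad ∎$$

### A.4 Compact Layouts: Proof of Lemma 4

I use two published results.

**Fact 1** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008, with the linear-size degree reduction of Papadimitriou and Yannakakis, 1991). *There are constants $\alpha_0>0$ and $B$, and a polynomial-time map from formulas with $m$ clauses to formulas with $m'\le m(\log m)^{O(1)}$ clauses in which each variable occurs at most $B$ times. It preserves satisfiability. If the original is unsatisfiable, every assignment falsifies at least $\alpha_0m'$ clauses of the image.*

By taking disjoint copies, I may assume $m'\ge m$.

**Fact 2** (Beneš, 1965; Waksman, 1968). *Every permutation of $\{0,\dots,2^r-1\}$ is a composition of $2r-1$ permutations, each of which can alter only one fixed binary digit. The factors can be found in time polynomial in $2^r$.*

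STEP 1: A VERTEX COVER PROBLEM. Apply Fact 1, and form the usual graph $\Gamma$ with one vertex per literal occurrence. Join occurrences that share a clause or contradict each other. This graph has $\nu=3m'$ vertices, with degrees between 2 and $B+2$. The size of its largest independent set is the largest number of simultaneously satisfiable clauses. Put $K=2m'$. The smallest vertex cover of $\Gamma$ then has size $K$ in the satisfiable case, and at least $K+\alpha_0m'$ otherwise.

STEP 2: ROUTING THE EDGES. Give the vertices of $\Gamma$ distinct *addresses* in $\{0,\dots,2^r-1\}$, where $r=\lceil\log_2\nu\rceil$. Split its edges greedily into a bounded number of matchings, and orient each edge. For each matching, extend the map from tails to heads to a permutation of the addresses. Factor it by Fact 2, and append the identity, to get factors $\phi_1,\dots,\phi_{2r}$.

A *track* $\tau$ is a matching together with a sign. For each track, and each edge $(v,v')$ of its matching, form the path
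$$v,\ (\tau,0,v_0),\ (\tau,1,v_1),\ \dots,\ (\tau,2r,v_{2r}),\ v',$$
where $v_0$ is the address of $v$ and $v_i=\phi_i(v_{i-1})$. Thus $v_{2r}$ is the address of $v'$. The new vertex $(\tau,i,v_i)$ has *layer* $i$ and address $v_i$. The first edge of the path carries the sign of the track, and the others are positive.

Let $G$ be the union of these paths. Their interiors are disjoint, since each $\phi_i$ is a bijection. The graph is bipartite: side $V_1$ holds the original vertices and the odd layers, and side $V_2$ the even layers. It has $n=\Theta(\nu r)$ vertices.

STEP 3: *$D(G)$ is the size of the smallest vertex cover of $\Gamma$.*

*Proof:* Delete a cover, and give the remaining original vertices any signs. Each path has lost an end, so signs can be propagated along it to satisfy its remaining edges. Conversely, the two paths for an edge of $\Gamma$ form a cycle with exactly one negative edge. No assignment satisfies such a cycle, so any valid deletion set meets it. Replacing each deleted interior vertex by an end of its path gives a cover that is no larger. ∎

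Since $m'=\Omega(n/\log n)$, this gives the required gap.

STEP 4: THE LAYOUT. Give all original vertices one common *label*. Give $(\tau,i,v_i)$ the label $(\tau,i,v_{i+1}-v_i)$, with last entry zero if $i=2r$. For fixed $\tau$ and $i$, that entry takes at most three values. So there are $\Lambda=O(r)$ labels, which I number $0,\dots,\Lambda-1$. A label determines a side, and a label and an address determine a vertex.

If vertex $j$ has label number $\ell_j$, put
$$a_j=\pm4\Lambda^3\cdot\text{address}(j)+\ell_j+2\Lambda\ell_j^2,$$
with the plus sign on $V_1$ and the minus sign on $V_2$. Since $0\le\ell_j+2\Lambda\ell_j^2<2\Lambda^3$, these integers are distinct. They obey $|a_j|\le4\Lambda^32^r=O(n\log^2n)$.

The residue of $a_j+a_k$ modulo $4\Lambda^3$ is $(\ell_j+\ell_k)+2\Lambda(\ell_j^2+\ell_k^2)$. It determines $\ell_j+\ell_k$ and $\ell_j^2+\ell_k^2$, and so the unordered pair of labels.

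Suppose that $a_j+a_k=a_{j'}+a_{k'}$, where $k'$ immediately follows $j'$ on some path. After possibly exchanging $j$ and $k$, they have the labels of $j'$ and $k'$. These lie on opposite sides, so
$$\text{address}(k)-\text{address}(j)=\text{address}(k')-\text{address}(j').$$
There are three cases.

- If $j'$ is original, then $k$ is in layer 0 and has the address of the original vertex $j$. So $j$ begins the path through $k$.
- If $k'$ is original, then $j$ is in layer $2r$ and has the address of the original vertex $k$. So $k$ ends the path through $j$.
- Otherwise the address difference is the one recorded in the label of $j$. So $k$ has the track, layer and address of the successor of $j$, and is that successor.

In each case $jk$ is an edge. It has the sign of $j'k'$, since the labels determine the sign. The $a_j$ therefore form a layout.

Finally, the labels at the ends of an edge determine their address difference, and hence the sum $a_j+a_k$. At most nine label pairs occur for each track and each position along a path. So $|Q^+|+|Q^-|=O(r)=O(\log n)$. ∎

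### A.5 Hardness: Proof of Proposition 2 and Corollary 1

Exchanging the names of the true states, and of the actions, turns $p_0$ into $1-p_0$ and shifts all payoffs by one known constant. So assume $p_0<1/2$.

STEP 1: THE GAP. Apply Lemma 4, build the signals of §5, and put $M=4n+2K+2Y+7$. Then $Y=O(\log n)$, $T=O(n\log^2n)$, $M=\Theta(n)$, and $S=5n+Y+1\le2M$.

If the formula is satisfiable, Lemma 2 gives a deterministic protocol with regret at most $(1-\eta)^t$. Otherwise, Lemma 3 and (4) give, for large $m$,
$$R^*(M)\ge\frac u6\Big(\frac{2\alpha n}{\log n}-2Y-7\Big)\ge\frac{c_0\,\eta(1-\eta)^3p_0^3(1-2p_0)}{M^2\log^4M}, \tag{6}$$
where $c_0>0$ is an absolute constant.

STEP 2: THE BAYESIAN PAYOFF. Consider the rule that takes action 1 exactly at ordinary histories with total above $T$. As in §A.2, it earns within $(1-\eta)^t$ of $\Pi^B$. Every ordinary history of length at least four has total above $T$. So this rule earns the sum of the positive stakes on ordinary histories of length at most three, plus
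$$\sum_{l\ge4}\eta(1-\eta)^l\big[p_0(\kappa\bar\xi)^l-(1-p_0)\kappa^l\big].$$
For $t=O(M)$, this payoff can be computed to $O(M)$ binary digits in polynomial time.

STEP 3: RATIONAL PROBABILITIES. Let $\delta=2^{-M}$, and let $t$ be the least integer with $(1-\eta)^t\le\delta/4$. Each ordinary signal has chance at least $p_0w_x$ in either state. The veto has chance at least $(1-\kappa)b^{-t}$, and $1-\kappa\ge(b^{1/4}-1)/b$. So all signal chances are at least $2^{-O(M)}$.

Replace the two distributions by full-support rational ones, with a common denominator $2^{O(M)}$, at total variation distance at most $\eta\delta/8$. This takes polynomial time. By Lemma 1, regrets move by at most $\delta/4$, and $\Pi^B$ by at most $\delta/8$. Steps 1 and 2 now give Proposition 2.

STEP 4: COROLLARY 1. Take $\delta=M^{-\rho}$ instead. Then $t=O(\log M)$, so all signal chances are at least $M^{-O(1)}$, and a denominator polynomial in $M$ suffices. Since $\rho\ge3$, the error $\delta$ is negligible next to $1/(M^2\log^5M)$.

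If the prior may be chosen, let $b=1+1/(2t)$. Then $p_0\ge2/5$ and $1-2p_0=1/(4t+1)$, so (6) loses one more factor of order $\log M$. Before rounding, all likelihood ratios lie in $[b^{-t},b]\subset[0.6,1.5]$. All signal chances are still at least $M^{-O(1)}$. A large enough polynomial denominator therefore keeps the ratios in $[1/2,2]$. ∎

### A.6 The Approximation Scheme: Proof of Proposition 3(a)

Let $M'=\min\{M,\lceil\sqrt{2C/(\eta\varepsilon)}\,\rceil\}$. By Proposition 1, $\Pi^*(M')\ge\Pi^*(M)-\varepsilon/2$. So it suffices to come within $\varepsilon/2$ of the best $M'$-state protocol.

Put $\delta=\eta\varepsilon/6$ and $J=\lceil M'/\delta\rceil$. List all pairs $(\hat f^H,\hat f^L)$ of distributions on $M'$ states whose entries are multiples of $1/J$. There are at most $\binom{J+M'}{M'}^2=(1/\delta)^{O(M')}$ pairs. For each, use linear programming to seek $(g,\sigma)$ with
$$\Big\|\hat f^\theta-\eta g-(1-\eta)\hat f^\theta\sum_s\mu_s^\theta\sigma^s\Big\|_1\le2\delta\qquad(\theta=H,L). \tag{7}$$
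For each solution found, solve (1) and choose the best $d$. Return the best of these protocols.

Some listed pair is within $\ell_1$ distance $\delta$ of the terminal distributions of an optimal $M'$-state protocol. For that pair, the optimal protocol satisfies (7), so a solution is found. Subtracting (1) shows that the terminal distributions of any solution are within $2\delta/\eta$ of the pair. They are therefore within $3\delta/\eta=\varepsilon/2$ of the optimal ones. With the optimal protocol's actions, and hence with its own best actions, that solution earns at least $\Pi^*(M')-\varepsilon/2$. ∎
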